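# Scaling Up Can Reverse Knowledge Acquisition in Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2025) model a well-trained language model as an optimal learner with bounded capacity. For a knowledge-dense dataset mixed with independent web data, they prove that the dataset is ignored below a critical model size and memorized above it. We ask whether a larger optimal learner must know what a smaller one knows. We prove two results.

1. It need not. Changing every data probability by a factor within $1\pm\varepsilon$ can produce essentially any accuracy curve below the critical size. The same facts can be memorized and completely lost any number of times.
2. The amount lost obeys a power law. If the excess loss scales as $M^{-\alpha}$, a learner of capacity $M_2$ lacks at most $M_1(M_1/M_2)^{1+\alpha}$ nats of what a learner of capacity $M_1$ knows, up to a logarithmic factor. This holds for arbitrary dependence among facts, and it is attained.

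Consequently, the exponent $(1+\alpha)/(2+\alpha)$ separates the proxy models whose successes must transfer to a target model from those whose successes need not. The guarantee belongs to the *smaller* proxies.

## 1 Introduction

Data recipes for large language models are usually tested on small proxy models. This can go wrong in two ways: the proxy may miss something that the target would learn, or it may learn something that the target would miss.

Gu et al. (2025) explain the first failure. An optimal learner of capacity $M$ stores a fact only if its frequency reaches a threshold of order $M^{-(1+\alpha)}$, where $\alpha$ is the scaling exponent of the loss. The threshold falls as $M$ grows, so their theorem rules out the second failure. However, the theorem treats the facts as independent of the web data, whereas real facts influence what the web discusses. This leads to our question: *How much of what an optimal small model knows can be absent from an optimal large model?* We call such knowledge *forgotten*, although the two models are trained separately.

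**Finding 1: Any Acquisition Curve Can Occur (Theorem 3.2).** Mix random facts with Zipf-distributed web facts, and let each random fact slightly change the frequencies of some web facts. We can then prescribe, for each fact, the subcritical model sizes at which it is known and those at which the model has exactly zero information about it.

**Finding 2: Forgetting Follows a Power Law (Section 4).** Suppose that the loss follows a power law and that there are $V$ possible targets. Put $\rho_0=(M_1/M_2)^{1+\alpha}$. For small $\rho_0$, the largest amount of forgotten information lies, up to constants and rounding, between

$$M_1\min\{\rho_0\ln V,\ \sqrt{\rho_0}\}\qquad\text{and}\qquad M_1\rho_0\ln(VM_2).$$

The two bounds have the same order when $V\ge M_2^{\Omega(1)}$ and $\rho_0\le1/\ln^2V$.

**Takeaways.**

1. A model may learn a fact only because the fact helps it decide what else to store. A model with more room can drop it.
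2. Suppose the proxy has capacity $M^\beta$ and the target has capacity $M$. If $\beta<(1+\alpha)/(2+\alpha)$, the target asymptotically matches or exceeds the proxy's accuracy on every context, however rare. For any larger $\beta<1$, an entire dataset can be lost.

## 2 Problem Formulation

**Data Universes.** A latent variable $\theta$ is drawn from a prior on a finite set. It determines a distribution $\mathcal D_\theta$ of context–target pairs $(x,y)$, and distinct values of $\theta$ give distinct distributions. There are finitely many contexts and $V\ge2$ targets. Logarithms are natural.

As in the factual universes of Gu et al., the context distribution $\mu$ does not depend on $\theta$. Autoregressive modeling of fixed-length documents is included by letting $y$ be the whole document, in which case $V$ counts the possible documents.

**Optimal Bounded-Capacity Learners.** A learner is a random predictor $h$ generated from $\theta$. Its loss is $\bar{\mathcal L}(h)=\mathbb E[-\ln h(y\mid x)]$ on a fresh sample from $\mathcal D_\theta$. Define

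$$F(M)=\min\{\bar{\mathcal L}(h):I(h;\theta)\le M\},\qquad D(M)=F(M)-F(\infty).$$

We call any minimizer *optimal at $M$*. It is standard that the minimum is attained and that $F$ is convex and non-increasing. The *accuracy* of $h$ on a context is the probability that its greedy output equals the target, averaged over $\theta$ and all other randomness.

**Threshold Frequency.** A number $\lambda\ge0$ is a *threshold frequency at $M$* if $-\lambda$ is a subgradient of $F$ at $M$. It is the price, in loss, of one nat of capacity.

**Linked Mixtures.** Both of our constructions use the following mixture.

- The knowledge-dense domain has mixing ratio $r$ and $K$ equally likely contexts. The target of context $k$ is a uniform sign $b_k\in\{\pm1\}$. Each fact has overall frequency $f_0=r/K$, and the total entropy is $H_{\rm tot}=K\ln2$.
- The web domain has contexts $i=1,\dots,n$ with probabilities $2w_1\ge\dots\ge2w_n>0$. Any remaining probability goes to a context whose target is always a blank token $\bot$. Web fact $i$ has an answer $a_i$ that is uniform on $v\ge2$ non-blank tokens. Put $L=\ln v$ and $f_i=(1-r)w_i$.
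- Disjoint sets $G_1,\dots,G_K$ of web facts are *linked* to the signs with strength $\delta\in(0,1/2]$. If $i\in G_k$, the target $y_i$ of context $i$ equals $a_i$ with probability $(1+\delta b_k)/2$, and equals $\bot$ otherwise. For an unlinked $i$, this probability is $1/2$.

All the variables $a_i,b_k$ are independent, and $v+1$ tokens suffice. By *Zipf weights* we mean $w_i=i^{-\gamma}/(2\zeta(\gamma))$, where $\gamma=1+\alpha$ and $\alpha>0$.

Without links, this is an orthogonal mixture in the sense of Gu et al. Adding links multiplies each $\mathcal D_\theta(x,y)$ by a factor in $[1-\delta,1+\delta]$.

## 3 Reversals of Knowledge Acquisition

### 3.1 High-Level Intuition

Let $b$ record whether a candidate won an election. The result is rarely stated, but it changes the frequencies of $d$ facts about the candidate from $\lambda_1(1-\delta)$ to $\lambda_1(1+\delta)$.

A model with threshold frequency $\lambda_1$ should store these facts exactly when the candidate won. Making that choice is worth about $\lambda_1dL\delta$. Recording $b$ costs about $\lambda_1$, so the model learns $b$ if $dL\delta\gg1$.

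A larger model, with threshold frequency $\lambda_2=\rho\lambda_1$, stores the facts in either case. For this model, $b$ only improves the estimate of how often they appear. That is worth about $\lambda_1d\delta^2$, so the model discards $b$ if $d\delta^2\ll\rho$.

The first benefit is linear in $\delta$ and the second is quadratic. Both conditions can therefore hold, with $\delta$ of order $\rho L$. Each forgotten bit then needs about $1/(\rho L)$ nats of web facts, which leaves room for about $\rho LM_1$ such bits.

### 3.2 Warmup: Frequent Facts Are Always Learned

One half of the threshold rule needs no independence assumption.

**Proposition 3.1.** *In any universe, suppose that contexts of total probability $f$ have target $Z=Z(\theta)$. If $f$ exceeds a threshold frequency at $M$, then every learner optimal at $M$ determines $Z$.*

### 3.3 Weak Dependence Induces Arbitrary Acquisition Curves

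The other half fails. Take Zipf weights, define $n_*$ by $f_i=f_0(i/n_*)^{-\gamma}$, and let $n\ge2n_*$. Without links, the critical model size is $M_{\rm thres}=Ln_*$ up to rounding, and smaller models learn none of the signs.

**Theorem 3.2 (Arbitrary Reversals).** *Fix $\alpha>0$, $\varepsilon\in(0,1/2)$ and $K\ge1$. For each $k$, let $S_k^+$ and $S_k^-$ be disjoint compact subsets of $(0,1)$. There exist $v$ and $\delta\le\varepsilon$ such that, for every sufficiently small $r$, some choice of links has the following property. For every $M$ and every learner $h$ optimal at $M$:*

1. *if $M/M_{\rm thres}\in S_k^+$, then $h$ has accuracy at least $1-\varepsilon$ on fact $k$;*
2. *if $M/M_{\rm thres}\in S_k^-$, then $h$ is independent of $b_k$;*
3. *if $M/M_{\rm thres}\ge1+\varepsilon$, then $h$ determines all $K$ facts.*

For example, let $\varphi$ be any continuous function from a compact subinterval of $(0,1)$ to $[1/2,1]$. Take $S_k^+=\{2\varphi-1\ge k/K\}$ and $S_k^-=\{2\varphi-1\le(k-1)/K\}$. On that interval, the average accuracy on the dataset stays within $\varepsilon+1/(2K)$ of $\varphi(M/M_{\rm thres})$.

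## 4 Power-Law Relationship of Forgetting and Model Size

### 4.1 An Upper Bound for Every Universe

Let $h_1$ and $h_2$ be optimal at $M_1$ and $M_2$, with threshold frequencies $\lambda_1,\lambda_2>0$. Generate them independently given $\theta$. We allow different recipes: $h_j$ may be optimal for its own context distribution $\mu_j$, provided the two distributions have the same support. The prior and the conditionals $\mathcal D_\theta(y\mid x)$ are shared.

The *forgotten information* is

$$J=I(h_1;\theta\mid h_2).$$

It controls the usual measures of lost performance.

**Proposition 4.1.** *Write $\ell_x(h)$ for the expected loss of $h$ on context $x$. Then:*

1. *$H(Z\mid h_2)\le H(Z\mid h_1)+J$ for every function $Z$ of $\theta$;*
2. *on every context in the support, the accuracy of $h_2$ is at least that of $h_1$ minus $\sqrt{J/2}$;*
3. *$\sum_x\mu_2(x)\,(\ell_x(h_2)-\ell_x(h_1))_+\le\lambda_2J$.*

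Our main bound makes no assumption on the prior or on how facts depend on one another.

**Theorem 4.2 (Limit on Forgetting).** *Let $D>0$ be an upper bound on the excess loss $D(M_1)$ under $\mu_1$. Put*

$$\rho=\frac{\lambda_2}{\lambda_1}\max_x\frac{\mu_1(x)}{\mu_2(x)},\qquad B=3+\ln\Big(1+\frac V{\rho D}\Big).$$

*If $\rho B\le1/4$, then*

$$J\le4\rho B\,\frac D{\lambda_1}.$$

**Key Example: Power-Law Loss.** Take $\mu_1=\mu_2$. Say that the loss is *$\kappa$-close to $AM^{-\alpha}$* on an interval if both ratios

$$\frac{D(M)}{AM^{-\alpha}}\qquad\text{and}\qquad\frac{\lambda}{\alpha AM^{-\alpha-1}}$$

lie in $[1/\kappa,\kappa]$, for every $M$ in the interval and every threshold frequency $\lambda$ at $M$.

Suppose this holds on $[M_1,M_2]$, with $M_1\ge1$. Then $\rho\asymp\rho_0=(M_1/M_2)^{1+\alpha}$, $D(M_1)/\lambda_1\asymp M_1$, and $B=O(\ln(VM_2))$. If $\rho B>1/4$, we can use $J\le M_1\le4\rho BM_1$ in place of the theorem. In either case,

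$$J\le C\,M_1\Big(\frac{M_1}{M_2}\Big)^{1+\alpha}\ln(VM_2),\tag{1}$$

where $C$ depends only on $\alpha$, $\kappa$ and a lower bound on $A$.

### 4.2 The Power Law Is Attained

The worst case can consist of ordinary facts, even when the overall loss is nearly an exact power law.

**Theorem 4.3 (Tightness).** *For all $\alpha>0$, $\kappa>1$ and $\varepsilon\in(0,1/2)$, there is $c>0$ with the following property. Suppose that $V\ge3$, that $\rho_0=(M_1/M_2)^{1+\alpha}\le c$, and that $K$ is an integer with*

$$1\le K\le c\,M_1\min\{\rho_0\ln V,\ \sqrt{\rho_0}\}.$$

*Then there is a linked mixture with $K$ signs and at most $V$ tokens such that:*

1. *the loss is $\kappa$-close to $AM^{-\alpha}$ on $[M_1/2,M_2]$, with $A$ bounded below in terms of $\alpha$;*
2. *at some $M\in[M_1/2,2M_1]$, every optimal learner has accuracy at least $1-\varepsilon$ on each sign;*
3. *at every $M\in[2M_1,M_2]$, every optimal learner is independent of $(b_1,\dots,b_K)$.*

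By Proposition 4.1 and Fano's inequality, the learners in parts 2 and 3 have $J\ge K(\ln2-H_{\rm b}(\varepsilon))$, where $H_{\rm b}$ is the binary entropy.

**Critical Size of a Proxy Model.** Let $M_1=M_2^\beta$ with $0<\beta<1$, and let $M_2\to\infty$ with $V\ge3$ at most polynomial in $M_2$.

- If $\beta<(1+\alpha)/(2+\alpha)$, then (1) gives $J\to0$. The target's accuracy is at least the proxy's minus $o(1)$, uniformly over contexts.
- If $\beta>(1+\alpha)/(2+\alpha)$, then Theorem 4.3 gives polynomially many facts that a proxy of size $\Theta(M_1)$ answers and the target can only guess.

For the value $\alpha\approx0.283$ fitted by Gu et al., the critical exponent is about $0.56$.

## 5 Discussions and Future Directions

**Models of similar size.** When $\rho_0\gg1/\ln^2V$, our lower bound has order $M_1\sqrt{\rho_0}$ and our upper bound is larger. We do not know whether $J=O(M_1\sqrt{\rho_0})$ holds independently of $V$. This matters most when targets are long documents.

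**Connection to trained models.** Biderman et al. (2023) report that Pythia-12B memorizes 95.6% of the sequences memorized by Pythia-70M, but only 88.4% of those memorized by Pythia-6.9B. The direction agrees with the bound on $J/M_1$ in (1). Their experiment does not test our exponent or our mechanism. Adding links to a synthetic biography dataset would test the mechanism directly.

## A Limitations

Our results concern exactly optimal learners whose capacity is measured by mutual information. They do not show that gradient training finds these learners. The constructions are worst cases, and Theorem 3.2 uses a large constant vocabulary. In Theorem 4.3, the power law holds within any prescribed factor $\kappa>1$, but $c$ depends on $\kappa$. For fixed $V$, the upper and lower bounds differ by a factor of order $\ln M_2$.

## B Related Works

**Capacity Allocation.** We use the framework of Gu et al. (2025). Zipf-distributed units of knowledge appear in Michaud et al. (2023). Dai and Zheng (2026) and Huang et al. (2026) study how domains and tasks compete for capacity. McKenzie et al. (2023) document inverse scaling empirically. In our examples it occurs on noiseless facts from the training distribution, with unlimited data and exact optimization.

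**Successive Refinement.** The optimization defining $F$ is an information bottleneck (Tishby et al., 1999). It is classical that optimal descriptions at different rates need not be nested (Equitz and Cover, 1991). For squared error, Lastras and Berger (2001) bound the extra rate needed to *build* nested descriptions by half a bit per sample. We instead compare the optimal descriptions themselves.

The closest work is Charvin et al. (2023). They prove exact nesting for special bottlenecks, including binary and Gaussian ones, and find numerically that the discarded information is small in other examples. Their measure minimizes $I(h_1;\theta\mid h_2)$ over couplings. Theorem 4.2 gives a general upper bound on it. The lower bound from Theorem 4.3 holds for every coupling, so it applies to their measure too.

**Techniques.** Comparing two optimizers with their join and meet goes back to Topkis (1978). As a substitute for the meet we use conditional resampling, familiar from the copy argument of Zhang and Yeung (1998). Controlling a bounded log-likelihood ratio by its divergence is standard in density estimation; see Yang and Barron (1999). The binary contraction inequality in Lemma C.2 is due to Ahlswede and Gács (1976).

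## C Proofs of Theoretical Results

### C.1 Optimality Conditions

All auxiliary variables below are independent of the test pair given $\theta$.

**Lemma C.1.** *Let $h$ be optimal at $M$, with threshold frequency $\lambda$. Then $h(\cdot\mid x)$ is almost surely the conditional law of $y$ given $(x,h)$. Moreover, every random variable $g$ satisfies*

$$H(y\mid x,h)+\lambda I(h;\theta)\le H(y\mid x,g)+\lambda I(g;\theta),\tag{2}$$

$$I(y;g\mid x,h)\le\lambda I(g;\theta\mid h).\tag{3}$$

*Proof.* The conditional law of $y$ given $(x,g)$ is a learner with loss $H(y\mid x,g)$ and capacity at most $I(g;\theta)$. Taking $g=h$ proves the first claim, since any other prediction has strictly larger loss. The right side of (2) is at least $F(I(g;\theta))+\lambda I(g;\theta)$. By the subgradient inequality this is at least $F(M)+\lambda M$, which is at least the left side. Applying (2) to the pair $(h,g)$ gives (3). ∎

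*Proof of Proposition 3.1.* By (3), $fH(Z\mid h)\le I(y;Z\mid x,h)\le\lambda H(Z\mid h)$. Since $f>\lambda$, we get $H(Z\mid h)=0$. ∎

### C.2 Proofs for the Upper Bound

Let $g$ be drawn from the conditional law of $h_1$ given $h_2$, using fresh randomness. Thus $(g,h_2)$ has the same law as $(h_1,h_2)$, and $g$ is independent of $\theta$ given $h_2$.

*Proof of Proposition 4.1.* For part 1, $H(Z\mid h_2)-H(Z\mid h_1)\le I(Z;h_1\mid h_2)\le J$.

For part 2, the KL divergence of the law of $(\theta,h_1,h_2)$ from that of $(\theta,g,h_2)$ equals $J$. By Pinsker's inequality, the accuracies of $g$ and $h_1$ on any context differ by at most $\sqrt{J/2}$. By Lemma C.1, greedy decoding of $h_2$ is the best guess based on $h_2$, so it does at least as well as $g$.

For part 3, $(\ell_x(h_2)-\ell_x(h_1))_+$ is at most $I(y;h_1\mid h_2)$ evaluated at context $x$. Average over $\mu_2$ and apply (3). ∎

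**Intuitive Explanation.** The large learner could append $h_1$ at a cost of $J$ nats. It declines, so $h_1$ adds little to its predictions. The small learner could save $J$ nats by switching to $g$. It also declines, so $g$ predicts noticeably worse than $h_1$. These two conclusions are compatible only if $J$ is small.

*Proof of Theorem 4.2.* Throughout, $x\sim\mu_1$. Let $q_1,q_2,q_{12}$ be the conditional laws of $y$ given $(x,h_1)$, $(x,h_2)$ and $(x,h_1,h_2)$. Write $\langle\cdot,\cdot\rangle$ for the inner product over targets. Set

$$\eta=\rho D,\qquad\tilde q=q+\eta/V,\qquad\phi=\ln(\tilde q_1/\tilde q_2),\qquad X=\mathbb E\langle q_{12}-q_2,\phi\rangle.$$

Each $\tilde q$ has total mass $1+\eta$, and $|\phi|\le B_0:=\ln(1+V/\eta)=B-3$.

*Step 1: optimality of $h_2$.* Applying (3) under $\mu_2$ and changing the context distribution gives

$$\mathbb E\,\mathrm{KL}(q_{12}\|q_2)\le\max_x\frac{\mu_1(x)}{\mu_2(x)}\,\lambda_2J=\rho\lambda_1J.\tag{4}$$

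Data processing also gives

$$\mathbb E\,\mathrm{KL}(q_{12}\|q_1)=I(y;h_2\mid x,h_1)\le I(y;\theta\mid x,h_1)\le D.\tag{5}$$

*Step 2: optimality of $h_1$.* Since $h_1$ and $h_2$ are independent given $\theta$,

$$I(g;\theta)\le I(g;h_2)=I(h_1;h_2)=I(h_1;\theta)-J.$$

Given $(x,h_2,g)$, the target has law $q_2$. Also, $(x,h_2,g)$ has the same law as $(x,h_2,h_1)$, because $x$ is independent of all three predictors. Predicting with $\tilde q_1/(1+\eta)$, evaluated at $g$, therefore shows that

$$H(y\mid x,g)\le-\mathbb E\langle q_2,\ln\tilde q_1\rangle+\eta.$$

Since $\tilde q_1\ge q_1$, we have $H(y\mid x,h_1)\ge-\mathbb E\langle q_{12},\ln\tilde q_1\rangle$. Finally, $\mathbb E[q_{12}\mid x,h_2]=q_2$ implies $\mathbb E\langle q_{12}-q_2,\ln\tilde q_2\rangle=0$. Substituting these facts into (2) yields

$$\lambda_1J\le X+\eta.\tag{6}$$

*Step 3: bounding $X$.* For $0<t\le1$ and $|u|\le B_0$,

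$$e^{tu}-1-tu\le t^2\Lambda\,(e^u-1-u),\qquad\Lambda:=1+B_0/2.\tag{7}$$

For $u\ge0$, compare power series. For $u=-s<0$, the left side is at most $t^2s^2/2$, while $e^{-s}-1+s\ge s^2/(2+s)$. The last inequality is equivalent to $\tanh(s/2)\le s/2$.

For positive $p,p'$ we have $p\ln(p/p')-p+p'\ge0$. Apply this with $p=\tilde q_{12}$ and $p'=\tilde q_2e^{t\phi}$, and sum over targets. After rearranging,

$$t\langle q_{12}-q_2,\phi\rangle\le\Big\langle\tilde q_{12},\ln\frac{\tilde q_{12}}{\tilde q_2}\Big\rangle+\langle\tilde q_2,e^{t\phi}-1-t\phi\rangle.$$

By the log-sum inequality, the first term on the right lies in $[0,\mathrm{KL}(q_{12}\|q_2)]$. To bound the second term, use (7) together with

$$\begin{aligned}
\langle\tilde q_2,e^\phi-1-\phi\rangle&=-\langle\tilde q_2,\phi\rangle\\
&=\langle q_{12}-q_2,\phi\rangle+\Big\langle\tilde q_{12},\ln\frac{\tilde q_{12}}{\tilde q_1}\Big\rangle-\Big\langle\tilde q_{12},\ln\frac{\tilde q_{12}}{\tilde q_2}\Big\rangle\\
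&\le\langle q_{12}-q_2,\phi\rangle+\mathrm{KL}(q_{12}\|q_1).
\end{aligned}$$

Taking expectations and using (4)–(6), we obtain

$$X\le\frac\rho t(X+\eta)+t\Lambda(X+D).$$

Choose $t=2\rho$. The hypothesis gives $t\le1$ and $t\Lambda=\rho(2+B_0)\le1/4$. If $X\ge0$, rearranging gives $X\le2\eta+4\rho(2+B_0)D$. The same bound is trivial if $X<0$. By (6),

$$\lambda_1J\le\rho D(11+4B_0)\le4\rho BD.\qquad∎$$

### C.3 Optimal Learners on Linked Mixtures

Let $g$ now be any random variable generated from $\theta$. For $i\in G_k$, put $f_i^\pm=(1\pm\delta)f_i$ and $H_i^\pm=H(a_i\mid g,b_k=\pm1)$. For unlinked $i$, put $f_i^\pm=f_i$ and $H_i^\pm=H(a_i\mid g)$.

Given $b_k$, the target $y_i$ is an independently erased copy of $a_i$. The chain rule therefore expresses the excess loss as

$$I(y;\theta\mid x,g)=\sum_k\Big[f_0H(b_k\mid g)+\sum_{i\in G_k}2f_iI(y_i;b_k\mid g)\Big]+\frac12\sum_{i,\pm}f_i^\pm H_i^\pm.\tag{8}$$

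Split $\theta$ into the independent blocks $\theta^k=(b_k,(a_i)_{i\in G_k})$ and a block $\theta^0$ of unlinked answers. Mutual information is superadditive over independent variables, so

$$I(g;\theta)\ge\sum_{k\ge0}I(g;\theta^k),\qquad I(g;\theta^k)\ge I(g;b_k)+\frac12\sum_{i\in G_k,\pm}(L-H_i^\pm).\tag{9}$$

The second inequality also holds for $\theta^0$, without the sign term.

**Lemma C.2.** *Let $h$ be optimal at $M$, with threshold frequency $\lambda>0$.*

1. *If no $i\in G_k$ has $f_i^-<\lambda<f_i^+$, and $\lambda>f_0+2\delta^2\sum_{i\in G_k}f_i$, then $I(h;b_k)=0$.*
2. *If at least $d$ indices $i\in G_k$ have $|f_i/\lambda-1|\le\delta/4$, then the error probability of $h$ on fact $k$ is at most $\exp(1-d\min\{1,\delta L\}/150)$.*
3. *The blocks are conditionally independent given $h$.*

*Proof.* Let $\Phi_k(g)$ be the contribution of block $k$ to (8), plus $\lambda I(g;\theta^k)$. It depends only on the joint law of $(g,\theta^k)$. Generate variables $g_k$ independently from their own blocks, and apply (2) to the tuple $(g_k)_{k\ge0}$. This gives

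$$\sum_k\Phi_k(h)+\lambda\Big(I(h;\theta)-\sum_kI(h;\theta^k)\Big)\le\sum_k\Phi_k(g_k).$$

If every $(g_k,\theta^k)$ has the law of $(h,\theta^k)$, the nonnegative bracket must vanish. This proves part 3. Making that choice for all blocks but one shows that $h$ minimizes each $\Phi_k$.

Fix $k\ge1$, write $b=b_k$, and let sums over $i$ range over $G_k$. By (8) and (9),

$$\Phi_k(g)\ge\Phi^*+f_0H(b\mid g)+\lambda I(g;b)+\sum_i\big[2f_iI(y_i;b\mid g)+R_i\big],\tag{10}$$

where $\Phi^*=\frac L2\sum_{i,\pm}\min\{f_i^\pm,\lambda\}$ and

$$R_i=\frac12\sum_\pm\big[(f_i^\pm-\lambda)_+H_i^\pm+(\lambda-f_i^\pm)_+(L-H_i^\pm)\big]\ge0.$$

*Part 1.* Let $e_i$ indicate that $y_i\ne\bot$. The variable $g=(a_i:i\in G_k,\ f_i>\lambda)$ attains equality in (10). By the first hypothesis it has $R_i=0$ for all $i$, so

$$\Phi_k(g)=\Phi^*+f_0\ln2+\sum_i2f_iI(e_i;b).$$

Let $m=\mathbb E[b\mid h]$ and

$$\psi(u)=\ln2-H_{\rm b}\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

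Then $I(e_i;h)=\mathbb E\psi(\delta m)\le\delta^2\,\mathbb E\psi(m)=\delta^2I(h;b)$. Since $e_i$ and $h$ are independent given $b$,

$$I(y_i;b\mid h)\ge I(e_i;b\mid h)=I(e_i;b)-I(e_i;h)\ge I(e_i;b)-\delta^2I(h;b).$$

Hence (10) gives

$$\Phi_k(h)\ge\Phi_k(g)+\Big(\lambda-f_0-2\delta^2\sum_if_i\Big)I(h;b).$$

The coefficient is positive and $h$ minimizes $\Phi_k$, so $I(h;b)=0$.

*Part 2.* Let $g$ store $b$ and exactly those $a_i$ with $(1+\delta b)f_i>\lambda$. Then $\Phi_k(g)=\Phi^*+\lambda\ln2$. Comparing this with (10) for $h$ gives

$$\sum_i\big[2f_iI(y_i;b\mid h)+R_i\big]\le\lambda H(b\mid h).\tag{11}$$

Let $\pi=\mathbb P(b=1\mid h)$ and $\tau=\min\{\pi,1-\pi\}$. By Lemma C.1, the error probability is $\bar\tau=\mathbb E\tau$.

Fix $i$ with $|f_i/\lambda-1|\le\delta/4$. Since $\delta\le1/2$, we have $f_i\ge7\lambda/8$, and both $f_i^+-\lambda$ and $\lambda-f_i^-$ are at least $\delta\lambda/2$. Let $P_\pm$ be the law of $a_i$ given $h$ and $b=\pm1$. Then $H_i^+=2\,\mathbb E[\pi H(P_+)]$ and $L-H_i^-=2\,\mathbb E[(1-\pi)(L-H(P_-))]$. Therefore

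$$R_i\ge\frac{\delta\lambda}2\,\mathbb E\big[\tau\,(L+H(P_+)-H(P_-))\big].\tag{12}$$

Let $T$ be the total variation distance between $P_+$ and $P_-$. Let $Q_\pm$ be the corresponding laws of $y_i$, and put $Q=\pi Q_++(1-\pi)Q_-$. A set whose $P_+$-mass exceeds its $P_-$-mass by $T$ shows that $Q_+$ and $Q_-$ are at distance at least $T/2$. Pinsker's inequality and the triangle inequality give

$$2f_iI(y_i;b\mid h)\ge2f_i\,\mathbb E\big[\tau\,(\mathrm{KL}(Q_+\|Q)+\mathrm{KL}(Q_-\|Q))\big]\ge\frac{7\lambda}{16}\,\mathbb E[\tau T^2].\tag{13}$$

If $T>1/8$, then $7T^2/16>1/150$. If $T\le1/8$, Fano's inequality applied to a maximal coupling gives

$$H(P_-)-H(P_+)\le L/8+H_{\rm b}(1/8)\le3L/4,$$

where we used $L\ge\ln2$. The integrands in (12) and (13) are nonnegative, so the $i$-th term of (11) is at least $\lambda\bar\tau\min\{1,\delta L\}/150$. Consequently,

$$\frac{d\min\{1,\delta L\}}{150}\,\bar\tau\le H(b\mid h)\le H_{\rm b}(\bar\tau)\le\bar\tau\ln(e/\bar\tau),$$

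which proves part 2. ∎

Next we show that links barely change the scaling curve. Let $\lambda_0(M)=f_{\lceil M/L\rceil}$ for $0<M\le nL$, and $\lambda_0(M)=0$ afterwards. Put $D_0(M)=\int_M^\infty\lambda_0$.

**Lemma C.3.** *Let $s>H_{\rm tot}$ and $M>s+H_{\rm tot}$. Then*

$$(1-\delta)D_0(M)\le D(M)\le(1+\delta)D_0(M-H_{\rm tot}),$$

*and every threshold frequency $\lambda$ at $M$ satisfies*

$$(1-\delta)\Big(1-\frac{H_{\rm tot}}s\Big)\lambda_0(M+s)\le\lambda\le(1+\delta)\Big(1+\frac{H_{\rm tot}}s\Big)\lambda_0(M-s-H_{\rm tot}).$$

*Proof.* Consider a fractional knapsack with items $(i,\pm)$, each of size $L/2$ and value density $f_i^\pm$. Let $\tilde D(M)$ be the least value left unpacked at capacity $M$. Then $\tilde D(M)=\int_M^\infty\tilde\lambda$, where $\tilde\lambda$ lists the densities in decreasing order. Decreasing rearrangement preserves pointwise inequalities, so $(1-\delta)\lambda_0\le\tilde\lambda\le(1+\delta)\lambda_0$.

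Equations (8) and (9) give $D(M)\ge\tilde D(M)$. Conversely, a learner can store all the signs and then store each $a_i$ with a probability that depends on its sign. This realizes any fractional packing, so $D(M)\le\tilde D(M-H_{\rm tot})$. The first claim follows. The second follows by substituting these two bounds into

$$D(M)-D(M+s)\le\lambda s\le D(M-s)-D(M).\qquad∎$$

### C.4 Proofs for the Two Constructions

*Proof of Theorem 3.2.* Put $z(u)=-\gamma\ln u$ and $Z_k^\pm=z(S_k^\pm)$. Choose $0<\sigma<1<z_{\max}$ so that all these sets lie in $[\sigma,z_{\max}]$, and each $Z_k^+$ is at distance at least $\sigma$ from $Z_k^-$. Let $d=\lceil150\ln(e/\varepsilon)\rceil$. Take $\delta<\min\{\varepsilon,\sigma/8\}$ sufficiently small, and then take $v$ with $L\ge1/\delta$.

As $r\to0$, we have $n_*\to\infty$ while these parameters stay fixed. Apply Lemma C.3 with $s=\sqrt M$. For small $r$, any choice of links, and $u=M/M_{\rm thres}\in[e^{-z_{\max}/\gamma},3/2]$, every threshold frequency at $M$ satisfies

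$$|\ln(\lambda/f_0)-z(u)|\le2\delta.\tag{14}$$

For each $k$ and each grid point $z\in(\delta/8)\mathbb Z$ within $3\delta$ of $Z_k^+$, add to $G_k$ a set of $d$ unused indices satisfying $|\ln(f_i/f_0)-z|\le\delta/16$. This is possible for small $r$, because the number of indices requested is fixed and the number available at each grid point tends to infinity.

Suppose $u\in S_k^+$. By (14), the grid point nearest to $\ln(\lambda/f_0)$ was used for $G_k$. Its $d$ indices satisfy $|\ln(f_i/\lambda)|\le\delta/8$, and hence $|f_i/\lambda-1|\le\delta/4$. Lemma C.2(2) bounds the error by $\varepsilon$.

Suppose $u\in S_k^-$. Every $i\in G_k$ satisfies $|\ln(f_i/\lambda)|\ge\sigma-6\delta>2\delta$, so $\lambda\notin(f_i^-,f_i^+)$. Moreover, $|G_k|=O(1/\delta)$ and $f_i\le e^{z_{\max}+1}f_0$ on $G_k$. Thus

$$f_0+2\delta^2\sum_{i\in G_k}f_i\le(1+O(\delta))f_0<e^{\sigma/2}f_0\le\lambda$$

for small $\delta$, where the implied constant depends only on $d$ and $z_{\max}$. Lemma C.2(1) gives independence.

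Finally, for small $\delta$, (14) gives $\lambda<f_0$ at $u=1+\varepsilon$. Threshold frequencies do not increase with $M$, so Proposition 3.1 proves part 3. ∎

*Proof of Theorem 4.3.* Below, $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly over admissible $V,M_1,M_2,K$.

*Parameters.* Let $v$ be the largest integer with $v\le V-1$ and $\ln v\le\rho_0^{-1/2}$. Then $v\ge2$ and $L\ge\frac12\min\{\ln V,\rho_0^{-1/2}\}$. Hence $\rho_0L^2\le1$ and $K\le2c\rho_0LM_1$. Set

$$C_0=150\ln(e/\varepsilon),\quad\delta=\frac{\rho_0L}{32C_0},\quad d=\Big\lceil\frac{C_0}{\delta L}\Big\rceil,\quad n_1=\Big\lceil\frac{M_1}L\Big\rceil,\quad n=\Big\lceil\frac{M_2}{cL}\Big\rceil.$$

We have $\delta\le\sqrt c$, $\delta L\le1$ and $d\le2C_0/(\delta L)$. It follows that $1\le Kd\le128C_0^2c\,n_1$. In particular, $Kd/n_1=o(1)$ and $1/n_1=o(1)$. Also, $H_{\rm tot}/M_1=o(1)$.

Start from Zipf weights, and lower the $Kd$ weights with $n_1-Kd<i\le n_1$ to $w_{n_1}$. Divide these indices into sets $G_1,\dots,G_K$ of size $d$. Choose $r$ by

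$$\frac r{1-r}=\frac{K\rho_0w_{n_1}}8.$$

Then $r\le1/2$, because $Kw_{n_1}\le n_1w_{n_1}\le1$. Writing $\lambda_1=f_{n_1}$, we have $f_0=\rho_0\lambda_1/8$.

*Part 1.* Put $A=(1-r)L^\gamma/(2\alpha\zeta(\gamma))$, which is bounded below in terms of $\alpha$. Uniformly on $[M_1/4,nL]$,

$$\lambda_0(M)=(1+o(1))\,\alpha AM^{-\gamma}.$$

Since $nL\ge M_2/c$, integration gives $D_0(M)=(1+o(1))AM^{-\alpha}$ on $[M_1/4,M_2]$. Lemma C.3 with $s=\sqrt{H_{\rm tot}M}$ now shows that the loss is $(1+o(1))$-close to $AM^{-\alpha}$ on $[M_1/2,M_2]$.

*Part 2.* We have $\lambda_1=(1+o(1))\alpha AM_1^{-\gamma}$. By the estimate just proved, the threshold frequencies at $M_1/2$ exceed $\lambda_1$, and those at $2M_1$ are below it. By convexity, $\lambda_1$ is a threshold frequency at some intermediate $M$. Every linked fact has $f_i=\lambda_1$, and $d\delta L\ge C_0$. Lemma C.2(2) therefore bounds each error probability by $\varepsilon$.

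*Part 3.* For $M\in[2M_1,M_2]$ and small $c$, every threshold frequency satisfies $\rho_0\lambda_1/2\le\lambda\le(1-\delta)\lambda_1$. On the other hand,

$$f_0+2\delta^2d\lambda_1\le\frac{\rho_0\lambda_1}8+\frac{4C_0\delta}L\lambda_1=\frac{\rho_0\lambda_1}4.$$

Lemma C.2(1) gives $I(h;b_k)=0$ for every $k$. By Lemma C.2(3), the signs are conditionally independent given $h$. Hence $h$ is independent of $(b_1,\dots,b_K)$. ∎
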